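\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\sZ{\mathsf{Z}}
\def\sX{\mathsf{X}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\tO{\tilde{\mathcal{O}}}
\def\d{{\mathrm d}}
\def\1{{\mathbf 1}}
\def\ave#1{\langle #1 \rangle}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}
\def\Var{\mathrm{Var}}
\def\ent{\mathrm{ent}}
\def\cLS{c_{\rm LS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Non-Convex Learning with a Uniform Spectral Gap:\\ Universality and Collapse}
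\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) minimizes a non-convex risk in polynomial time when its Gibbs distributions have an inverse-polynomial spectral gap, uniformly over datasets. \citet{RRT} proved this and asked where such a gap can be found. We study which learning problems admit one under \emph{some} parametrization. The answer depends on the sample sizes at which the gap is required.

At a prescribed sample size, every efficiently PAC-learnable class admits one. There is a smooth model with ordinary weight decay whose Gibbs distribution reproduces the given learner, and whose uniform gap is at least a constant times that of a Gaussian. If the gap must persist for large samples, the picture is reversed. For any model and any sufficiently noisy source, the Gibbs distribution can be reproduced with logarithmically many rounds of statistical queries. It follows that, for a fixed input distribution and random classification noise, a polynomial uniform gap has exactly the learning power of strong convexity. For agnostic classification, it has only the power of one tangent kernel.
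\end{abstract}

\section{Introduction and informal summary of results}

Let $f(w,z)$ be the loss of a parameter $w\in\Reals^d$ on a data point $z\in\sZ$. Given a sample $\bZ=(Z_1,\ldots,Z_n)$ from an unknown law $P$, we want to make the risk $F_P(w)=\int f(w,z)P(\d z)$ small. SGLD with full gradients applies the recursion
\[
W_{k+1}=W_k-\eta\nabla F_\bz(W_k)+\sqrt{2\eta/\beta}\,\xi_k
\]
to the empirical risk $F_\bz$, where the $\xi_k$ are standard Gaussian vectors. Its iterates approach the Gibbs distribution $\pi_\bz\propto e^{-\beta F_\bz}$. For smooth dissipative losses, \citet{RRT} showed that
\begin{align}\label{eq:RRT}
\E F_P(W_k)-\min F_P\le \eps+\tO\left(\frac{(\beta+d)^2}{\lambda_* n}+\frac{d\log(\beta+1)}{\beta}\right)
\end{align}
after ${\rm Poly}(\beta,d,1/\lambda_*,1/\eps)$ steps. Here $\tO$ hides polynomial factors in the regularity constants of $f$, and the \emph{uniform spectral gap} $\lambda_*=\lambda_*(n)$ is the infimum of the spectral gaps of $\pi_\bz$ over $\bz\in\sZ^n$.

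In general $1/\lambda_*$ is exponential in $\beta+d$, and that paper closes by asking for settings where it is polynomial or dimension-free. The hope is that a uniform gap can replace convexity as an explanation of efficient learning. The gap, however, belongs to a parametrization, and a learning problem has many parametrizations. We therefore ask: \emph{which learning problems admit a model with polynomial $1/\lambda_*$?} Informally, our answers are as follows.
\begin{enumerate}
\item \emph{Universality.} If the gap is needed at one sample size $n$, every efficiently PAC-learnable class qualifies, including parities. The model uses the misclassification loss and the penalty $\|w\|^2/2$, needs no more examples than the original learner, and satisfies
\[
\lambda_*(n)\ge c\beta
\]
with an absolute constant $c>0$. The penalty alone would give the gap $\beta$. These models generalize although the bound \eqref{eq:RRT} is vacuous for them.
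\item \emph{Collapse.} Suppose that $P$ is within a factor $1\pm\delta$ of a known law, where $\delta\le1/16$. Then, for every model, the guarantee \eqref{eq:RRT} is also attained by an algorithm that uses only
\[
\frac{\log {\rm Poly}(\beta,d,1/\lambda_*,1/\eps)}{\log(1/(8\delta))}
\]
rounds of polynomially many statistical queries. This leads to a characterization. Under random classification noise, the following have the same power: a polynomial gap at all sample sizes, a constant number of query rounds, and a strongly convex loss.
\item \emph{Agnostic classification.} Here no assumption on the noise is needed. Once the term $(\beta+d)^2/(\lambda_*n)$ in \eqref{eq:RRT} is small, any agnostic guarantee of the Gibbs classifier is matched by regression with the model's own tangent kernel, on the same sample.
\end{enumerate}
The last two statements cover all architectures and losses that satisfy the standing regularity assumptions. For example, a noisy staircase function is easy to learn one coordinate at a time, but no model with a polynomial, $n$-independent uniform gap learns it.

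\subsection{Method of analysis: an overview}

For universality, weight decay and a small linear term in the predictor pull the parameters toward a linear sketch of the sample. The model decodes the sketch and applies the learner to it. On its own, this can create exponentially many deep local minima, because wrong sketches may decode to moderately good classifiers. We remove the barriers by taking two copies of the parameters and one scalar gate between them. The copy that is switched off moves in a strongly convex potential and finds the right sketch. The gate can then move downhill to that copy.

For the collapse, we combine two facts. First, the relative entropy $D(\pi_Q\|\pi_P)$ between the Gibbs distributions of two data laws is convex in $P$, however non-convex the loss is in $w$. Second, a uniform gap makes this function almost zero along all perturbations of $Q$ that a certain kernel does not detect, even large ones. A convex function that vanishes on a large slice is small on nearby parallel slices. One round of queries to the kernel confines the truth to such a parallel slice, and so reduces the remaining divergence by a factor $O(\delta)$.

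\subsection{Related work}

Many papers sharpen the convergence analysis behind \eqref{eq:RRT} while taking the spectral gap or the log-Sobolev constant as given \citep{Xu,VW,CELSZ,Naldi}. Others estimate these constants for particular families, such as Gaussian convolutions \citep{CCN}, low-rank semidefinite programs \citep{LE}, and wide two-layer networks \citep{CNZ,Tiwary}. We are not aware of an earlier description of the learning problems that admit a polynomial uniform gap.

The closest work is that of \citet{AS} and \citet{AKMSS}. They show that gradient descent on a designed model can emulate any sample-based learner when its gradients are precise, and that it has the power of statistical queries \citep{Kearns} when they are not. We borrow their idea of reading the sample from precise gradients. Their emulations follow a trajectory from a prescribed initialization, whereas a spectral gap constrains the whole landscape. We show that this constraint costs nothing in the first regime, and that in the second it leaves strictly less than the power of statistical queries.

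\citet{MKAS} show that, under certain conditions, success of gradient descent forces a weak advantage for a tangent kernel. \citet{KM} derive average-case random-feature approximations from distribution-free learning by gradient descent. Our kernel theorem preserves the accuracy and the sample, and identifies the kernel. Its duality step is of a kind familiar from \citet{Feldman} and \citet{DFTWW}.

The value of adaptivity for statistical queries was studied by \citet{KLNRS} and \citet{DF}, and our hard example is a Boolean variant of the staircases of \citet{ABBBN}. For convex losses, it is known that preconditioning with a nearby data law gives geometric convergence in the number of rounds \citep{SSZ}. Our collapse theorem obtains such a rate without convexity.

The gate is a mixture of two experts \citep{JJNH}. Its idle copy plays the role of a pseudo-prior \citep{CC}, and the resulting bound mirrors the gap of the independence sampler \citep{Liu}. We also use randomized rounding of query answers, as in \citet{ILPS}.

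\section{The main results}

A \emph{model} consists of a loss $f:\Reals^d\times\sZ\to[0,\infty)$, an inverse temperature $\beta$, and a readout $w\mapsto h_w$ that turns a parameter into a hypothesis. All maps are measurable, and the readout need not be related to the loss. We impose the conditions of \citet{RRT}: $\beta\ge2/m$ and, for all $z$ and $w$,
\begin{enumerate}[label={\bf (A.\arabic*)}]
\item $f(0,z)\le A$ and $\|\nabla f(0,z)\|\le B$;
\item $\nabla f(\cdot,z)$ is $M$-Lipschitz;
\item $\ave{w,\nabla f(w,z)}\ge m\|w\|^2-b$.
\end{enumerate}
For a law $Q$ on $\sZ$, put $\pi_Q\propto e^{-\beta F_Q}$. The \emph{Gibbs algorithm} draws $W\sim\pi_\bZ$ and returns $h_W$. Let $\lambda_*(n)$ and $\cLS(n)$ be the best constants for which
\[
\lambda_*\Var_{\pi_\bz}(g)\le\int\|\nabla g\|^2\d\pi_\bz,
\qquad
D(\mu\|\pi_\bz)\le\frac{\cLS}{2}\int\Big\|\nabla\log\frac{\d\mu}{\d\pi_\bz}\Big\|^2\d\mu
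\]
hold for all $\bz\in\sZ^n$, all $g\in C^1\cap L^2(\pi_\bz)$, and all $\mu$ with a positive $C^1$ density. By Proposition~3.2 of \citet{RRT},\footnote{We have restored a factor $b$ that their proof yields and their statement omits.}
\begin{align}\label{eq:LSI}
\cLS\le\frac{2m^2+8M^2}{m^2M\beta}+\frac1{\lambda_*}\left(\frac{6M(d+b\beta)}{m}+2\right).
\end{align}
Define
\[
\sigma^2:=\frac{2M^2(b+d/\beta)}{m}+2B^2,\qquad \Gamma=\Gamma(n):=\beta^2\sigma^2\cLS(n).
\]
Thus $\Gamma$ is polynomial whenever $1/\lambda_*$ and the other parameters are. The first term inside $\tO$ in \eqref{eq:RRT} comes from their Proposition~3.5, where its explicit value is $2\Gamma/(\beta n)$.

In classification, $\sZ=\sX\times\{\pm1\}$. A classifier is a map $h:\sX\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Its error is $\err_P(h)=\E_P[1-Yh(X)]/2$.

\paragraph{A gap at one sample size.} Let $\sX=\{0,1\}^s$. Given $\bz$, delete contradictory pairs $(x,1),(x,-1)$ until none remain, and call the resulting multiset $\bz^\circ$. The deletion lowers the number of training errors of every classifier by the same amount. A \emph{learning rule} $\cA$ maps each contradiction-free multiset of at most $n$ examples to a classifier. We call $\cA$ an \emph{ERM over its range} if, on every input, its output has the least training error among all the outputs of $\cA$.

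Empirical risk minimization over any class has this property. Moreover, \emph{every} rule acquires it if we overwrite its predictions at the input points with their labels.

\begin{theorem}[universality]\label{thm:univ}
There are absolute constants $c,C>0$ with the following property. Let $\cA$ be an ERM over its range, let $\eps\in(0,1)$, and let $\beta\ge Cn^6s^2/\eps^2$. Then there are classifiers $h_w$, indexed by $w\in\Reals^d$ with $d\le Cn^2s$, such that the loss
\[
f(w,(x,y))=\frac{1-yh_w(x)}{2}+\frac{\|w\|^2}{2}
\]
satisfies {\bf (A.1)}--{\bf (A.3)} with $A=1$, $m=1/2$, and $B^2,M,b\le C\beta$, and:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\lambda_*(n)\ge c\beta$;
\item for every $\bz\in\sZ^n$, $\;\pi_\bz\{w:\|h_w-\cA(\bz^\circ)\|_\infty\le\eps\}\ge1-\eps$;
\item $h_w(x)$ and its gradient can be evaluated with ${\rm Poly}(n,s)$ arithmetic operations and three calls to $\cA$.
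\end{enumerate}
\end{theorem}

To apply this to a PAC learner, draw its coins and a random ordering of the examples in advance, and overwrite its predictions as above. On noise-free data nothing is deleted, and overwriting cannot increase the error. So the Gibbs algorithm has expected error at most $2\eps$ more than the learner, at the same sample size. By (a) and Proposition~3.3 of \citet{RRT}, SGLD started from $N(0,I/4)$ comes within any inverse-polynomial $2$-Wasserstein distance of $\pi_\bz$ in polynomially many steps. Our $h_w(x)$ is $O(\sqrt\beta)$-Lipschitz in $w$, so SGLD inherits the guarantee.

\paragraph{A gap at large sample sizes.} A \emph{statistical query} (SQ) is a function $\varphi:\sZ\to[-1,1]$. An answer is \emph{valid} at tolerance $\tau$ if it is within $\tau$ of $\int\varphi\,\d P$. In an algorithm with $R$ \emph{rounds}, the queries of each round depend only on the answers from earlier rounds, and possibly on random coins.

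\begin{theorem}[collapse]\label{thm:collapse}
Fix a model, a law $P_0$ on $\sZ$, a number $\delta\in(0,1/16]$, and integers $R,q\ge1$. There is a deterministic SQ algorithm with $R$ rounds, $q$ queries per round, and tolerance $\delta/q$ that outputs a law $\widehat\pi$ on $\Reals^d$ with the following property. For every $P$ with $|\d P/\d P_0-1|\le\delta$, every sequence of valid answers, and every $n$,
\begin{align}\label{eq:collapse}
\E_{\bZ\sim P^n}D(\widehat\pi\|\pi_\bZ)\le\Gamma(n)\left((8\delta)^R+\frac1q+\frac1n\right)
\end{align}
and
\begin{align}\label{eq:collapse_risk}
\int F_P\,\d\widehat\pi-\min F_P\le\frac{\Gamma(n)}{\beta}\left((8\delta)^R+\frac1q+\frac1n\right)+\frac{d}{2\beta}\log\left(\frac{eM}{m}\Big(\frac{b\beta}{d}+1\Big)\right).
\end{align}
\end{theorem}

The terms of \eqref{eq:collapse_risk} that do not involve $R$ or $q$ are at most the corresponding terms of \eqref{eq:RRT}.

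The main example is random classification noise \citep{AL}. For each $s\ge2$, let $\cC_s$ be a class of $\pm1$-valued functions and let $\cD_s$ be a law on their domain. Under $P_{g,\delta}$, the input $X$ has law $\cD_s$ and the label $g(X)$ is flipped with probability $(1-\delta)/2$. The density of $P_{g,\delta}$ with respect to the law with uniformly random labels is $1+\delta yg(x)$. As usual in this setting, resources may be polynomial in $1/\delta$, and error is measured on the clean law $P_{g,1}$.

\begin{theorem}[characterization]\label{thm:char}
The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is a constant $C$ such that, for all $s$ and all $\eps,\delta\in(0,1)$, some (possibly random) model has
\[
d,\ \beta,\ A,\ B,\ M,\ 1/m,\ b,\ \sup_n1/\lambda_*(n)\ \le\ (s/(\eps\delta))^C,
\]
and its Gibbs algorithm has expected error at most $\eps$ when given $n\ge(s/(\eps\delta))^C$ examples from $P_{g,\delta}$, for every $g\in\cC_s$.
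\item There is a constant $R$ such that, for all $s$ and $\eps$, some $R$-round SQ algorithm with ${\rm Poly}(s/\eps)$ queries of tolerance $1/{\rm Poly}(s/\eps)$ has expected error at most $\eps$ on $P_{g,1}$, for every $g\in\cC_s$.
\item Statement {\rm(i)} holds with losses that satisfy $\frac12I\preceq\nabla^2f\preceq\frac32I$.
\end{enumerate}
\end{theorem}

This theorem counts parameters, examples and queries. It places no bound on the time needed to evaluate a loss or a query.

Consider now the \emph{staircase} class, with uniformly distributed inputs:
\[
g_\theta(j,x)=\prod_{i\le j}x_i^{\theta_i},\qquad (j,x)\in\{1,\ldots,s\}\times\{\pm1\}^s,\quad\theta\in\{0,1\}^s.
\]
Given $\theta_1,\ldots,\theta_{i-1}$, one query of tolerance $\delta/(3s)$ to $P_{g_\theta,\delta}$ reveals $\theta_i$. The class is therefore learnable in polynomial time under classification noise.

\begin{corollary}\label{cor:stair}
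Suppose that the Gibbs algorithm of some model, given $n$ examples from $P_{g_\theta,1/16}$, has expected error at most $1/4$ for every $\theta$. Then $\Gamma(n)\ge\min\{n/100,\,2^{\Omega(\sqrt s)}\}$.
\end{corollary}

The first alternative cannot be dropped. Polynomially many staircase inputs are distinct with high probability and have negligible total mass. So Theorem~\ref{thm:univ} yields a model that learns this noisy class with $n$ and $\Gamma(n)$ both polynomial.

\paragraph{Agnostic classification.} Fix a model and an input law $\cD$. Let $P_0$ have marginal $\cD$ and uniformly random labels. Put $f_{\rm odd}(w,x)=\frac12[f(w,(x,1))-f(w,(x,-1))]$ and
\[
\bar h=\int h_w\,\pi_{P_0}(\d w),\qquad K(x,x')=\int\ave{\nabla f_{\rm odd}(w,x),\nabla f_{\rm odd}(w,x')}\,\pi_{P_0}(\d w).
\]
Neither object depends on the labels. For the misclassification loss plus a regularizer, neither depends on $\cD$ either, and $4K$ is the tangent kernel of $h_w$ averaged over the prior.

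\begin{theorem}[one kernel]\label{thm:kernel}
Let $\rho=\beta/\sqrt{\lambda_*(n)}$. Suppose that a classifier $g$ and a number $\eps$ satisfy $\E\,\err_P(h_W)\le\err_P(g)+\eps$ for every $P$ with marginal $\cD$, where $W$ is drawn by the Gibbs algorithm from $n$ examples. Then some $u$ in the reproducing kernel Hilbert space of $K$ satisfies
\[
\|u\|_K\le\rho,\qquad\|g-\bar h-u\|_{L^1(\cD)}\le2\eps+\rho\sigma/\sqrt n .
\]
Moreover, let $\widehat u$ minimize $\sum_{i\le n}|Y_i-\bar h(X_i)-u(X_i)|$ over $\|u\|_K\le\rho$. Then, for every such $P$, the function $\bar h+\widehat u$ clipped to $[-1,1]$ has expected error at most $\err_P(g)+\eps+2\rho\sigma/\sqrt n$.
\end{theorem}

Note that $\rho^2\sigma^2/n=\tO(\beta(\beta+d)/(\lambda_*n))$, which is dominated by the generalization term of \eqref{eq:RRT}.

\section{Proofs of the main results}

\subsection{A high-level overview}

Theorem~\ref{thm:univ} rests on a Poincar\'e inequality for gated measures and on an exactly decodable sketch (Section~\ref{ssec:univ}). Theorems~\ref{thm:collapse} and~\ref{thm:kernel} rest on a comparison of Gibbs distributions for different data laws (Sections~\ref{ssec:collapse} and~\ref{ssec:kernel}). In Section~\ref{ssec:convex} we go in the opposite direction and turn a few rounds of queries into a strongly convex loss. Section~\ref{ssec:complete} combines the two directions and treats the staircase.

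\subsection{Technical lemmas}\label{ssec:lemmas}

The following lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[comparison of Gibbs distributions]\label{lm:compare}
Let $P,Q$ be laws on $\sZ$, let $\bZ\sim P^n$, and put $I(Q,P)=\int\|\nabla F_P-\nabla F_Q\|^2\d\pi_Q$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\int\|w\|^2\d\pi_Q\le(b+d/\beta)/m$, and $\int\|\nabla f(\cdot,z)\|^2\d\pi_Q\le\sigma^2$ for all $z$.
\item The map $P\mapsto D(\pi_Q\|\pi_P)$ is convex, and changing $Q$ changes it by an affine function of $P$.
\item $D(\pi_Q\|\pi_P)+\E D(\pi_P\|\pi_\bZ)=\E D(\pi_Q\|\pi_\bZ)\le\frac\Gamma2\big(I(Q,P)/\sigma^2+1/n\big)$.
\item $\E\|\pi_Q-\pi_\bZ\|_{\rm TV}\le\frac{\beta}{2\sqrt{\lambda_*}}\big(\sqrt{I(Q,P)}+\sigma/\sqrt n\big)$.
\end{enumerate}
\end{lemma}

Fix two piecewise polynomial $C^2$ functions on $\Reals$. The \emph{gate} $\alpha$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$. The \emph{saturation} $\varsigma$ satisfies
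\[
\varsigma(x)=x\ \text{ for }|x|\le2,\qquad|\varsigma|\le6,\qquad|\varsigma'|\le1,\qquad|\varsigma''|\le1/4.
\]
For instance, take $\varsigma$ odd and let $\varsigma'$ fall from $1$ to $0$ on $[2,10]$ along the cubic with zero slope at both ends. Let $\gamma$ be the standard Gaussian law on $\Reals$.

\begin{lemma}[gating]\label{lm:gate}
Let $\nu$ be a law on $\Reals^p$ with Poincar\'e constant (inverse spectral gap) $C_\nu$. Let $V:\Reals^p\to[0,\infty)$ be bounded and measurable, and put $\zeta=\int e^{-V}\d\nu$. Then the law proportional to
\begin{align}\label{eq:gate}
\exp\big(-(1-\alpha(t))V(v_1)-\alpha(t)V(v_2)\big)\,\nu(\d v_1)\,\nu(\d v_2)\,\gamma(\d t)
\end{align}
has Poincar\'e constant at most $C(1+C_\nu)/\zeta$, where $C$ is absolute.
\end{lemma}

The heights of the barriers of $V$ do not enter this bound.

\begin{lemma}[sketching]\label{lm:sketch}
Let $p=2n(2ns+1)$. There is a polynomial-time computable map $\phi:\{0,1\}^s\to\{0,1\}^p$ such that every $N:\{0,1\}^s\to\mathbb Z$ with $\sum_x|N(x)|\le n$ is determined by its sketch $S(N)=\sum_xN(x)\phi(x)$. Given a vector in $\{-n,\ldots,n\}^p$, one can decide in polynomial time whether it is a sketch and, if so, recover $N$.
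\end{lemma}

\subsection{A Gaussian-size gap for any learning rule}\label{ssec:univ}

We prove Theorem~\ref{thm:univ}. Identify $\bz^\circ$ with the vote count $N(x)=\sum_iy_i\1\{x_i=x\}$, and write $\ave{N,h}=\sum_xN(x)h(x)$. The training error of $h$ on $\bz$ is $\frac12-\frac1{2n}\ave{N,h}$. The hypothesis on $\cA$ thus says that
\begin{align}\label{eq:erm}
\ave{N,\cA(N')}\le\ave{N,\cA(N)}\qquad\text{for all }N,N'.
\end{align}

\paragraph{The model.} Set
\[
\Delta=10\sqrt{p/\eps},\qquad\Theta=n\Delta,\qquad\kappa=24p\Theta^2/\beta .
\]
The lower bound on $\beta$ ensures that $\kappa\le\eps/2$. For $v\in\Reals^p$, round $v/\Delta$ to a nearest integer vector. Let $N_v$ be the vote count with that sketch, or $0$ if there is none.

Let $\chi_0:\Reals\to[0,1]$ be a fixed $1$-periodic, piecewise polynomial $C^2$ function that equals $1$ within distance $1/4$ of $\mathbb Z$ and $0$ within distance $1/8$ of $\mathbb Z+\frac12$. Put $\chi(v)=\prod_i\chi_0(v_i/\Delta)$ and
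\[
\psi_v=\chi(v)\,\cA(N_v)+(1-\chi(v))\,\cA(0).
\]
Since $\chi$ vanishes near the discontinuities of $v\mapsto N_v$, the map $v\mapsto\psi_v(x)$ is $C^2$. Let $d=2p+1$, write $\sqrt\beta\,w=(v_1,v_2,t)$, and define
\begin{align*}
h_w(x)={}&(1-\kappa)\big[(1-\alpha(t))\psi_{v_1}(x)+\alpha(t)\psi_{v_2}(x)\big]\\
&+\frac{2\Theta^2}{\beta}\sum_{i=1}^p\big[\varsigma(v_{1,i}/\Theta)+\varsigma(v_{2,i}/\Theta)\big]\phi_i(x).
\end{align*}
The second line is at most $\kappa$ in absolute value, so $|h_w|\le1$. Part (c) follows from the definition and Lemma~\ref{lm:sketch}.

The gradient and Hessian of $\chi$ have norms $O(\sqrt p/\Delta)$ and $O(p/\Delta^2)$. Those of the second line, as a function of $(v_1,v_2)$, have norms $O(\Theta\sqrt p/\beta)$ and $O(1/\beta)$. All four are $O(1)$. Returning to the variable $w$, we get $\|\nabla h_w(x)\|=O(\sqrt\beta)$ and $\|\nabla^2h_w(x)\|=O(\beta)$. This gives {\bf (A.1)}--{\bf (A.3)} with the stated constants.

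\paragraph{The Gibbs distribution.} Fix $\bz$, with vote count $N$ and sketch $S$. Expanding $\beta F_\bz$ shows that, in the variables $(v_1,v_2,t)$, the law $\pi_\bz$ is exactly of the form \eqref{eq:gate}, with $\nu\propto e^{-U}$ and
\[
U(v)=\frac{\|v\|^2}2-\frac{\Theta^2}{n}\sum_{i=1}^pS_i\,\varsigma(v_i/\Theta),\qquad
V(v)=\frac{(1-\kappa)\beta}{2n}\ave{N,\cA(N)-\psi_v}.
\]
By \eqref{eq:erm}, $V\ge0$. On the ball $G=\{v:\|v-\Delta S\|\le\Delta/4\}$ we have $\psi_v=\cA(N)$, and hence $V=0$.

Since $|S_i|\le n$, we have $\nabla^2U\succeq\frac34I$ and $\nabla U(\Delta S)=0$. The Bakry--\'Emery criterion \citep{BGL} gives $C_\nu\le4/3$. Integration by parts gives
\[
p=\int\ave{v-\Delta S,\nabla U(v)}\,\d\nu\ge\frac34\int\|v-\Delta S\|^2\d\nu,
\]
so that $\nu(G^c)\le64p/(3\Delta^2)\le\eps/4$. In particular, $\zeta\ge\nu(G)\ge3/4$. By Lemma~\ref{lm:gate}, the Poincar\'e constant in the variables $(v_1,v_2,t)$ is at most an absolute constant. Rescaling by $\sqrt\beta$ proves (a).

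The exponential factor in \eqref{eq:gate} is at most $1$, and it equals $1$ when $v_1,v_2\in G$. Therefore
\[
\pi_\bz\{v_1\notin G\text{ or }v_2\notin G\}\le2\nu(G^c)/\nu(G)^2\le\eps .
\]
When $v_1,v_2\in G$, we have $\|h_w-\cA(N)\|_\infty\le2\kappa\le\eps$. This proves (b). \qed

\subsection{Reproducing the Gibbs distribution in few rounds}\label{ssec:collapse}

We prove Theorem~\ref{thm:collapse}. For $a\le1$, let $\cR_a$ be the set of functions $r:\sZ\to[-a,a]$ with $\int r\,\d P_0=0$. Each $r\in\cR_1$ defines a law $(1+r)P_0$, whose Gibbs distribution we denote by $\pi_r$. The true law $P$ corresponds to some $r^*\in\cR_\delta$.

\paragraph{The algorithm.} Start with $r_0=0$. Given $r_j\in\cR_\delta$, consider the feature map
\[
\Phi_j(z)=\sigma^{-1}\nabla f(\cdot,z)\in L^2(\pi_{r_j};\Reals^d).
\]
By Lemma~\ref{lm:compare}(a), $\|\Phi_j(z)\|\le1$. So the operator $\int\Phi_j\otimes\Phi_j\,\d P_0$ has trace at most $1$, and its $(q+1)$st eigenvalue is at most $1/q$. Let $e_1,\ldots,e_q$ be its leading orthonormal eigenvectors. Ask the queries $\varphi_i(z)=\ave{e_i,\Phi_j(z)}$ with tolerance $\delta/q$. Let $r_{j+1}$ be any element of $\cR_\delta$ for whose law these answers are valid; $r^*$ is one such element. After $R$ rounds, output $\widehat\pi=\pi_{r_R}$.

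\paragraph{A flat direction.} Put $k_j=r^*-r_j$, so that $|k_j|\le2\delta$, and put $D_j(r)=D(\pi_{r_j}\|\pi_r)$. The coordinates of $\int k_{j+1}\Phi_j\,\d P_0$ along $e_1,\ldots,e_q$ are at most $2\delta/q$ in absolute value, because the answers are valid for both $r^*$ and $r_{j+1}$. By Cauchy--Schwarz, its coordinate along any unit vector orthogonal to $e_1,\ldots,e_q$ is at most $2\delta/\sqrt q$. Hence
\[
\Big\|\int k_{j+1}\Phi_j\,\d P_0\Big\|^2\le\frac{8\delta^2}q .
\]
Let $L=1/(4\delta)\ge4$. If $|t|\le5L/3$, then $|r_j+tk_{j+1}|\le\frac1{16}+\frac56<1$, so this function lies in $\cR_1$. Also $8\delta^2t^2\le25/18\le2$. Lemma~\ref{lm:compare}(c) now gives
\begin{align}\label{eq:flat}
D_j(r_j+tk_{j+1})\le\eps_0:=\Gamma\Big(\frac1q+\frac1{2n}\Big)\qquad\text{for all }|t|\le5L/3 .
\end{align}

\paragraph{Contraction.} We track the divergence at a point that overshoots the truth by the factor $L$:
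\[
a_j:=D_j(r_j+Lk_j).
\]
Let $r_\pm=r_{j+1}\pm Lk_{j+1}$. These two points and $r_j+Lk_j$ lie in $\cR_1$. By Lemma~\ref{lm:compare}(b), $D_j$ and $D_{j+1}$ have the same second differences. Both are nonnegative, and $D_{j+1}(r_{j+1})=0$. Consequently,
\begin{align}\label{eq:second}
a_{j+1}\le D_{j+1}(r_+)+D_{j+1}(r_-)=D_j(r_+)+D_j(r_-)-2D_j(r_{j+1})\le D_j(r_+)+D_j(r_-).
\end{align}
Since $r_\pm=r_j+k_j+(\pm L-1)k_{j+1}$, we can write
\[
r_\pm=\frac1L\,(r_j+Lk_j)+\Big(1-\frac1L\Big)(r_j+t_\pm k_{j+1}),\qquad t_\pm=\frac{L(\pm L-1)}{L-1}.
\]
As $L\ge4$, we have $|t_\pm|\le5L/3$. Convexity of $D_j$ and \eqref{eq:flat} give $D_j(r_\pm)\le a_j/L+\eps_0$. Substituting into \eqref{eq:second}, we obtain the key recursion
\[
a_{j+1}\le8\delta\,a_j+2\eps_0 .
\]
Since $|Lr^*|\le1/4$, Lemma~\ref{lm:compare}(c) gives $a_0\le\Gamma$. Since $8\delta\le1/2$, it follows that $a_R\le(8\delta)^R\Gamma+4\eps_0$. Using convexity once more,
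\[
D(\widehat\pi\|\pi_P)=D_R(r_R+k_R)\le\frac{a_R}{L}\le\Gamma\Big((8\delta)^R+\frac1q+\frac1{2n}\Big).
\]
Lemma~\ref{lm:compare}(c) with $Q=P$ gives $\E D(\pi_P\|\pi_\bZ)\le\Gamma/(2n)$. The identity in the same part of the lemma then yields \eqref{eq:collapse}.

\paragraph{Excess risk.} Write $\ent$ for differential entropy and $\Lambda_P=\int e^{-\beta F_P}\d w$. Then
\[
\beta\int F_P\,\d\widehat\pi=D(\widehat\pi\|\pi_P)+\ent(\widehat\pi)-\log\Lambda_P .
\]
We bound the last two terms as in Proposition~3.4 of \citet{RRT}. Lemma~\ref{lm:compare}(a) and the Gaussian maximum-entropy bound give $\ent(\widehat\pi)\le\frac d2\log\frac{2\pi e(b+d/\beta)}{md}$. Smoothness around a minimizer gives $\log\Lambda_P\ge-\beta\min F_P+\frac d2\log\frac{2\pi}{M\beta}$. Together these prove \eqref{eq:collapse_risk}. \qed

\subsection{The tangent kernel}\label{ssec:kernel}

We prove Theorem~\ref{thm:kernel}. For $r:\sX\to[-1,1]$, let $P$ have marginal $\cD$ and $\E[Y|X]=r(X)$. Then $\err_P(h)=(1-\ave{r,h}_\cD)/2$. Put
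\[
\Psi(x)=\nabla f_{\rm odd}(\cdot,x)\in L^2(\pi_{P_0};\Reals^d),\qquad\Psi_r=\int r\Psi\,\d\cD .
\]
The map $\Psi$ is a feature map for $K$, with $\|\Psi(x)\|\le\sigma$, and $I(P_0,P)=\|\Psi_r\|^2$. Since $|\ave{r,h_w}_\cD|\le1$, the hypothesis and Lemma~\ref{lm:compare}(d) give
\[
\ave{r,g}_\cD-2\eps\le\E\ave{r,h_W}_\cD\le\ave{r,\bar h}_\cD+\rho\|\Psi_r\|+\rho\sigma/\sqrt n .
\]
With $u_\vartheta(x)=\ave{\vartheta,\Psi(x)}$, this says that
\[
\sup_{|r|\le1}\ \min_{\|\vartheta\|\le\rho}\ \ave{r,g-\bar h-u_\vartheta}_\cD\le2\eps+\rho\sigma/\sqrt n .
\]
The objective is affine and weakly continuous in each variable, and the ball is weakly compact. By the minimax theorem, we may exchange the supremum and the minimum. The supremum over $r$ is the $L^1(\cD)$ norm, which proves the first claim.

The second claim is the usual analysis of $L^1$ regression \citep{KKMS}. The loss $|y-h(x)|/2$ equals the misclassification loss when $|h|\le1$, and clipping does not increase it. By the first claim, some $\bar h+u$ with $\|u\|_K\le\rho$ has risk at most $\err_P(g)+\eps+\rho\sigma/(2\sqrt n)$ for this loss. The ball has Rademacher complexity at most $\rho\sigma/\sqrt n$ \citep{BM}, and the loss is $\frac12$-Lipschitz. Empirical minimization therefore adds at most $\rho\sigma/\sqrt n$ in expectation. \qed

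\subsection{From few rounds to strong convexity}\label{ssec:convex}

\begin{proposition}\label{prop:convex}
Consider a deterministic SQ algorithm with $R$ rounds, $q$ queries per round, and tolerance $\tau\le1$. Let $\eps\in(0,1)$ and $H=2qR/(\tau\eps)$. Draw $\omega_1,\ldots,\omega_R$ independently and uniformly from $[0,1]$, and answer each query of round $j$ by rounding its expectation to the grid $\tau(\mathbb Z+\omega_j)$. There is a model, depending on the $\omega_j$, with
\[
d=qR,\qquad\beta=H^{O(R)},\qquad A=B=b=1,\qquad m=\tfrac14,\qquad\tfrac12I\preceq\nabla^2f\preceq\tfrac32I,
\]
such that, for every $P$ and every $n\ge\beta$, the Gibbs algorithm and the SQ algorithm have the same output with probability at least $1-2\eps$.
\end{proposition}

\begin{proof}
We give each round its own length scale. Write $w=(w_1,\ldots,w_R)$ with $w_j\in\Reals^q$, and put $u_j=\ell^{-j}w_j$, where $\ell=H^{-C}$ for a large absolute constant $C$. Let $[u_j]$ be $u_j$ rounded to the $j$th grid. The readout is the algorithm's output on the answers $[u_1],\ldots,[u_R]$. (Extend the algorithm arbitrarily to answers on which it is undefined.) Let $\varphi_j([u_{<j}],z)\in[-1,1]^q$ be its vector of queries in round $j$.

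Put $\eps_1=\eps\tau/(6qR)$. Take a $C^2$ cutoff in each coordinate that is $0$ within distance $\eps_1$ of a rounding boundary and $1$ at distance more than $2\eps_1$. Let $\chi_j(u_{<j})$ be the product of these cutoffs over the coordinates of $u_{<j}$. With $\varsigma$ acting coordinatewise, define
\[
T_j(u,z)=\chi_j(u_{<j})\,\ave{\varsigma(u_j),\varphi_j([u_{<j}],z)},\qquad
f(w,z)=\frac{\|w\|^2}2+\sum_{j=1}^R\ell^{2j}\big(6q-T_j(u,z)\big)\ge0 .
\]
Each $T_j$ is $C^2$ in $u$, with second derivatives bounded by $H^{O(1)}$. The $(i,i')$ block of the Hessian of $\ell^{2j}T_j$ with respect to $w$ is $\ell^{2j-i-i'}\partial_{u_i}\partial_{u_{i'}}T_j$, and it vanishes unless $i,i'\le j$. The blocks with $i=i'=j$ together form a diagonal matrix with entries of size at most $1/4$. Every other block carries a factor of at most $\ell$, so their total has norm at most $1/4$ when $C$ is large. This proves the Hessian bounds. For large $C$ we also have $f(0,z)\le1$ and $\|\nabla f(0,z)\|\le1$. Hence $\ave{w,\nabla f(w,z)}\ge\frac12\|w\|^2-\|w\|\ge\frac14\|w\|^2-1$.

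Define recursively $u_j^\circ=\int\varphi_j([u^\circ_{<j}],z)P(\d z)$, and let $w^\circ$ be the corresponding parameter. The answers given to the SQ algorithm are exactly the $[u_j^\circ]$. Since $u_j^\circ$ is independent of $\omega_j$, with probability at least $1-\eps$ all coordinates of $u^\circ$ are at distance more than $3\eps_1$ from the rounding boundaries.

On that event, the cutoffs equal $1$ and the roundings are constant near $w^\circ$. The $j$th block of $\nabla f(w^\circ,z)$ is then $\ell^j(u_j^\circ-\varphi_j([u^\circ_{<j}],z))$. This gradient has mean zero and norm at most $1$, so $\E\|\nabla F_\bZ(w^\circ)\|^2\le1/n$. Integration by parts and strong convexity give
\[
\frac d\beta=\int\ave{w-w^\circ,\nabla F_\bz(w)}\,\d\pi_\bz\ge\frac14\int\|w-w^\circ\|^2\d\pi_\bz-\|\nabla F_\bz(w^\circ)\|^2 .
\]
Thus $\E\|W-w^\circ\|^2\le4(d+1)/\beta$ for $n\ge\beta$. Take $\beta=4(d+1)/(\eps\,\eps_1^2\ell^{2R})$. By Markov's inequality, $\|W-w^\circ\|\le\eps_1\ell^R$ with probability at least $1-\eps$. In that case $W$ and $w^\circ$ have the same readout.
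\end{proof}

\subsection{Completing the proofs}\label{ssec:complete}

Every query on labeled examples can be written as $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_0|+|\varphi_1|\le1$. Its expectation under $P_{g,\delta}$ is $\E\varphi_0+\delta\ave{\varphi_1,g}$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (iii) implies (i).

Assume (i), and use the model for $\delta=\eps/(16s)$. By \eqref{eq:LSI}, together with $\beta\ge2/m$ and the fact that {\bf (A.2)} and {\bf (A.3)} force $M\ge m$, there is an integer constant $C'$ with $\sup_n\Gamma(n)\le(2s/\eps)^{C'}$. Apply Theorem~\ref{thm:collapse}, with $P_0$ the law with uniformly random labels and
\[
R=C'+2,\qquad q=\lceil(2s/\eps)^{C'+2}\rceil .
\]
Since $8\delta=\eps/(2s)$, the right-hand side of \eqref{eq:collapse} is at most $\eps^2$ for large $n$. By Pinsker's inequality, the readout of a draw from $\widehat\pi$ has expected error at most $2\eps$. The query $\varphi_0+y\varphi_1$ to $P_{g,\delta}$ is answered by asking $\varphi_0+\delta y\varphi_1$ to $P_{g,1}$. This proves (ii).

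Assume (ii). The query $\varphi_0+y\varphi_1$ to $P_{g,1}$, with tolerance $\tau$, is answered by asking $\delta\varphi_0+y\varphi_1$ to $P_{g,\delta}$, with tolerance $\delta\tau$, and dividing by $\delta$. Draw the algorithm's coins in advance and apply Proposition~\ref{prop:convex}. The Gibbs algorithm has expected error at most $3\eps$. As $R$ is constant, all parameters are polynomial in $s/(\eps\delta)$, and $\lambda_*(n)\ge\beta/2$ for every $n$ by the Bakry--\'Emery criterion. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stair}]
Suppose that $\Gamma\le n/100$. Apply Theorem~\ref{thm:collapse} with $\delta=1/16$, $q=\lceil100\Gamma\rceil+1$, and $R=\lceil\log_2q\rceil$, and let $\widehat h=\int h_w\,\d\widehat\pi$. The bound in \eqref{eq:collapse} is at most $0.03$, so the expected total variation distance is at most $1/8$. Hence, for all valid answers, $\widehat h$ has error at most $3/8$. Equivalently, $\ave{\widehat h,g_\theta}\ge1/4$.

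Now draw $\theta$ uniformly and fix an integer $\ell$. In round $i=1,\ldots,R$, answer with exact expectations under the law in which $\E[Y|j,x]=\delta g_\theta(j,x)\1\{j\le i\ell\}$. This law corresponds to an element of $\cR_\delta$, so the algorithm is well defined on these answers. Its queries in round $i$ depend only on the first $(i-1)\ell$ bits of $\theta$.

Condition on those bits. For $j>i\ell$, the function $g_\theta(j,\cdot)$ is then uniformly distributed over at least $2^\ell$ orthonormal characters. By Bessel's inequality, the part $\varphi_1$ of each query in round $i$ satisfies
\begin{align}\label{eq:bessel}
\E_\theta\ave{\varphi_1,\,g_\theta\1\{j>i\ell\}}^2\le2^{-\ell}.
\end{align}
An answer is invalid only if this inner product exceeds $1/q$ in absolute value. So all answers are valid except with probability $Rq^32^{-\ell}$. The output $\widehat h$ depends only on the first $R\ell$ bits, and therefore obeys \eqref{eq:bessel} with $i=R+1$. It follows that
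\[
\frac14-2Rq^32^{-\ell}\le\E_\theta\ave{\widehat h,g_\theta}\le\frac{(R+1)\ell}{s}+2^{-\ell/2}.
\]
Taking $\ell$ to be a large constant multiple of $R$ gives $R^2=\Omega(s)$. Thus $q=2^{\Omega(\sqrt s)}$, and the same holds for $\Gamma$.
\end{proof}

\section{Discussion and directions for future research}

\paragraph{The cost of uniformity.} The proof of Theorem~\ref{thm:collapse} uses the gap on datasets that the learner would not normally see. In \eqref{eq:flat}, the part of the signal that the current kernel cannot detect is amplified, while the part that would lead to it is withheld. A model that builds features on top of earlier features for many stages must mix slowly on some such dataset, or else have very large parameters. An account of such hierarchical learning under noise therefore needs a different hypothesis, such as a gap on typical datasets only. Our results do not restrict that hypothesis. Nor does Theorem~\ref{thm:char} exclude polynomial savings from non-convexity.

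\paragraph{The universal models.} The models of Theorem~\ref{thm:univ} are artificial. They contain the learner as a fixed subroutine, and they run at $\beta\gg n$. They show that the existence of a model with a dimension-free gap at one sample size says nothing more about a class than that it is efficiently learnable. We do not know whether the same holds for a standard network in which all weights are trained.

\paragraph{The noise level.} We have not optimized the constant $1/16$ in Theorem~\ref{thm:collapse}, but the argument does not reach every $\delta<1$, since it needs room to amplify the signal. This does not affect Theorem~\ref{thm:char}, where all noise rates are required, or Theorem~\ref{thm:kernel}. It remains open whether polylogarithmically many rounds suffice at every constant noise rate. It also remains open to characterize the power of an $n$-independent gap when only noise-free targets must be learned.

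\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2021a)]{ABBBN} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler, and D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In \emph{NeurIPS}, 2021.

\bibitem[Abbe et~al.(2021b)]{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. In \emph{NeurIPS}, 2021. arXiv:2108.04190.

\bibitem[Abbe and Sandon(2020)]{AS} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

\bibitem[Angluin and Laird(1988)]{AL} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2, 1988.

\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bartlett and Mendelson(2002)]{BM} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.

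\bibitem[Carlin and Chib(1995)]{CC} B.~Carlin and S.~Chib. Bayesian model choice via Markov chain Monte Carlo methods. \emph{J. Roy. Statist. Soc. B}, 57, 1995.

\bibitem[Chen et~al.(2021)]{CCN} H.-B.~Chen, S.~Chewi, and J.~Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.}, 281, 2021.

\bibitem[Chewi et~al.(2022)]{CELSZ} S.~Chewi, M.~Erdogdu, M.~Li, R.~Shen, and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. In \emph{COLT}, 2022.

\bibitem[Chewi et~al.(2024)]{CNZ} S.~Chewi, A.~Nitanda, and M.~Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv preprint, 2024.

\bibitem[Dachman-Soled et~al.(2015)]{DFTWW} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In \emph{SODA}, 2015.

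\bibitem[Daniely and Feldman(2019)]{DF} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.

\bibitem[Feldman(2008)]{Feldman} V.~Feldman. Evolvability from learning algorithms. In \emph{STOC}, 2008.

\bibitem[Impagliazzo et~al.(2022)]{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Jacobs et~al.(1991)]{JJNH} R.~Jacobs, M.~Jordan, S.~Nowlan, and G.~Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.

\bibitem[Kalai et~al.(2008)]{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.

\bibitem[Karchmer and Malach(2025)]{KM} A.~Karchmer and E.~Malach. The power of random features and the limits of distribution-free gradient descent. In \emph{ICML}, 2025. arXiv:2505.10423.

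\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40, 2011.

\bibitem[Kearns(1998)]{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.

\bibitem[Li and Erdogdu(2023)]{LE} M.~Li and M.~Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. \emph{Bernoulli}, 29, 2023.

\bibitem[Liu(1996)]{Liu} J.~S.~Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Statistics and Computing}, 6, 1996.

\bibitem[Malach et~al.(2021)]{MKAS} E.~Malach, P.~Kamath, E.~Abbe, and N.~Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. In \emph{ICML}, 2021. arXiv:2103.01210.

\bibitem[Naldi et~al.(2026)]{Naldi} E.~Naldi, M.~Rando, L.~Rosasco, and S.~Villa. Langevin for nonconvex optimization: Exact, inexact and zeroth-order. arXiv:2607.22353, 2026.

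\bibitem[Raginsky et~al.(2017)]{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017. Statement numbers refer to the arXiv version.

\bibitem[Shamir et~al.(2014)]{SSZ} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem[Tiwary et~al.(2026)]{Tiwary} N.~Tiwary, M.~Jhajharia, and A.~Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

\bibitem[Vempala and Wibisono(2019)]{VW} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem[Xu et~al.(2018)]{Xu} P.~Xu, J.~Chen, D.~Zou, and Q.~Gu. Global convergence of Langevin dynamics based algorithms for nonconvex optimization. In \emph{NeurIPS}, 2018.

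\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{ssec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Every $F_Q$ inherits {\bf (A.1)}--{\bf (A.3)}, so it lies between two fixed quadratics with positive leading coefficients \citep[Lemma~3.1]{RRT}. All the integrals below are therefore finite.

(a) Integration by parts gives $d/\beta=\int\ave{w,\nabla F_Q}\,\d\pi_Q\ge m\int\|w\|^2\d\pi_Q-b$. The second claim follows from $\|\nabla f(w,z)\|\le M\|w\|+B$.

(b) We have
\begin{align}\label{eq:free}
D(\pi_Q\|\pi_P)=-\ent(\pi_Q)+\beta\int F_P\,\d\pi_Q+\log\Lambda_P .
\end{align}
The first two terms are affine in $P$. The last term does not depend on $Q$, and it is convex in $P$ by H\"older's inequality.

(c) Since $\E F_\bZ=F_P$, Eq.~\eqref{eq:free} gives
\[
\E D(\pi_Q\|\pi_\bZ)-D(\pi_Q\|\pi_P)=\E\log\Lambda_\bZ-\log\Lambda_P .
\]
The right-hand side does not depend on $Q$, and taking $Q=P$ shows that it equals $\E D(\pi_P\|\pi_\bZ)$. This proves the identity. Next, $\nabla\log(\d\pi_Q/\d\pi_\bz)=\beta(\nabla F_\bz-\nabla F_Q)$. The bias--variance decomposition and part (a) give
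\begin{align}\label{eq:fisher}
\E\int\Big\|\nabla\log\frac{\d\pi_Q}{\d\pi_\bZ}\Big\|^2\d\pi_Q\le\beta^2\Big(I(Q,P)+\frac{\sigma^2}n\Big).
\end{align}
Now apply the log-Sobolev inequality for $\pi_\bZ$.

(d) Let $g=\sqrt{\d\pi_Q/\d\pi_\bz}$. Cauchy--Schwarz, applied to $|g^2-1|=|g-1|(g+1)$, gives
\[
\|\pi_Q-\pi_\bz\|_{\rm TV}^2\le1-\Big(\int g\,\d\pi_\bz\Big)^2=\Var_{\pi_\bz}(g)\le\frac1{4\lambda_*}\int\Big\|\nabla\log\frac{\d\pi_Q}{\d\pi_\bz}\Big\|^2\d\pi_Q .
\]
Conclude with \eqref{eq:fisher} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gate}]
By truncation, it suffices to consider a bounded $C^1$ function $g(v_1,v_2,t)$ with bounded gradient. Put
\[
a_i=e^{-V(v_i)}\in(0,1],\qquad\omega=a_1^{1-\alpha(t)}a_2^{\alpha(t)},\qquad\cE=\iiint\|\nabla g\|^2\,\omega\,\d\nu\,\d\nu\,\d\gamma .
\]
We write $\lesssim$ for inequality up to an absolute constant. We must find a number $c$ with $\iiint(g-c)^2\omega\lesssim(1+C_\nu)\cE/\zeta$.

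Let $g_-(v_1,v_2)$ and $g_+(v_1,v_2)$ be the averages of $g$ over $t$, with respect to $\gamma$ conditioned on $[-2,-1]$ and on $[1,2]$, respectively. Let $\bar g_-(v_1)=\int g_-\,\nu(\d v_2)$ and $\bar g_+(v_2)=\int g_+\,\nu(\d v_1)$.

\emph{Moving the idle copy.} On $[-2,-1]$ we have $\omega=a_1$, which does not depend on $v_2$. On $[1,2]$ we have $\omega=a_2$, which does not depend on $v_1$. The Poincar\'e inequality for $\nu$ and Jensen's inequality give
\begin{align}\label{eq:g1}
\iint\big[a_1(g_--\bar g_-)^2+a_2(g_+-\bar g_+)^2\big]\,\d\nu\,\d\nu\lesssim C_\nu\,\cE .
\end{align}

\emph{Moving the gate.} Fix $v_1,v_2$, and put $J=\int(\partial_tg)^2\omega\,\d\gamma$. We have $\omega\ge a_1\wedge a_2$, and the Gaussian density is bounded below on $[-2,2]$. Hence
\begin{align}\label{eq:g2}
(a_1\wedge a_2)(g_--g_+)^2\lesssim J .
\end{align}
Suppose that $a_1\ge a_2$, and let $t_0\in[-2,-1]$. Then $\omega$ does not increase as $t$ moves away from $t_0$ in either direction. By Cauchy--Schwarz,
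\[
(g(t)-g(t_0))^2\,\omega(t)\le|t-t_0|\int_{t_0\wedge t}^{t_0\vee t}(\partial_tg(u))^2\,\omega(u)\,\d u .
\]
For each $u$, the integral of $|t-t_0|$ with respect to $\gamma$, over the half-line that starts at $u$ and points away from $t_0$, is $\lesssim e^{-u^2/2}$. Integrate the last display with respect to $\gamma(\d t)$, use Fubini's theorem, and average over $t_0$. This gives
\begin{align}\label{eq:g3}
\int(g-g_-)^2\,\omega\,\d\gamma\lesssim J\qquad\text{if }a_1\ge a_2 .
\end{align}
In the same way, \eqref{eq:g3} holds with $g_+$ in place of $g_-$ if $a_2\ge a_1$.

\emph{Combining the moves.} Since $a_1a_2\le a_1\wedge a_2$, Eqs.~\eqref{eq:g1} and \eqref{eq:g2} imply
\[
\iint a_1a_2\big(\bar g_-(v_1)-\bar g_+(v_2)\big)^2\,\d\nu\,\d\nu\lesssim(1+C_\nu)\,\cE .
\]
Let $c$ be the mean of $\bar g_-$ under the law $e^{-V}\nu/\zeta$. Expanding the square shows that the left-hand side equals $\zeta\int e^{-V}[(\bar g_--c)^2+(\bar g_+-c)^2]\,\d\nu$. Using \eqref{eq:g1} again, and $\zeta\le1$, we get
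\[
\iint\big[a_1(g_--c)^2+a_2(g_+-c)^2\big]\,\d\nu\,\d\nu\lesssim(1+C_\nu)\,\cE/\zeta .
\]
Finally, $\omega\le a_1\vee a_2$. So \eqref{eq:g3} and its counterpart give, for all $v_1,v_2$,
\[
\int(g-c)^2\,\omega\,\d\gamma\lesssim J+a_1(g_--c)^2+a_2(g_+-c)^2 .
\]
Integrating over $v_1$ and $v_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sketch}]
This is Prony's method. Identify $\{0,1\}^s$ with $\{1,\ldots,2^s\}$. Let $\phi(x)$ list the $2ns+1$ binary digits of each of $x,x^2,\ldots,x^{2n}$. The sketch determines the power sums $m_k=\sum_xN(x)x^k$ for $1\le k\le2n$.

Let $t\le n$ be the size of the support of $N$. The Hankel matrix $(m_{i+j-1})_{i,j\le n}$ equals $\mathsf V\,{\rm diag}(xN(x))\,\mathsf V^\top$, where $\mathsf V$ is the $n\times t$ Vandermonde matrix of the support. So it has rank $t$, and its leading $t\times t$ block is invertible. The coefficients of the monic polynomial $X^t+\sum_{j<t}c_jX^j$ that vanishes on the support are therefore the unique solution of
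\[
m_{i+t}+\sum_{j=0}^{t-1}c_jm_{i+j}=0,\qquad1\le i\le t .
\]
The integer roots of this polynomial give the support, and a Vandermonde system then gives the values of $N$. Rational linear algebra and finding integer roots take polynomial time. Given an arbitrary vector, run this procedure and check whether it produces an admissible $N$ with that sketch.
\end{proof}

\end{document}
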